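\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts, enumerate, url}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[The Reinforcement Paradox: A Short Proof]{The Reinforcement Paradox in Three-Candidate Instant Runoff Voting: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An instant runoff voting (IRV) election demonstrates a \emph{reinforcement paradox} if its ballots can be divided into two sets which are both won by the same losing candidate. For three-candidate elections, with no outcome decided by tie-breaking, McCune and Wilson stated linear conditions characterizing the paradox and wrote out the proof of one special case. We give a short proof which treats both losing candidates, and both complete and partial ballots, at once. It eliminates a single variable and then builds the partition greedily. The proof shows that the stated conditions are always necessary but fail to be sufficient on a few boundary families of profiles, which we determine exactly. On all other profiles, and in the limit of large electorates, the conditions are correct as stated.
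\end{abstract}

\maketitle

\section{Introduction}

Under instant runoff voting (IRV), a candidate can win each of two groups of voters and still lose when the groups are counted together. This is known as a \emph{reinforcement paradox}. McCune and Wilson \cite{MW25} asked which three-candidate elections can be split in this way. Their main result \cite[Propositions 1 and 2]{MW25} answers the question by lists of linear inequalities in the ballot counts, assuming that no outcome is decided by tie-breaking. In this article we derive all of these lists from one criterion with a one-page proof.

The result cannot be proved exactly as printed, because it is false on certain boundary profiles. One inequality for the plurality loser needs a different additive constant. With partial ballots, the conditions for the runner-up need a supplement when no supporter of the winner ranks the runner-up second. We prove the exact statement, with no restriction on the number of voters, and it agrees with that of \cite{MW25} on every other profile.

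Two lines of earlier work are relevant. The first concerns the paradox itself. Young \cite{Y74,Y75} introduced the underlying consistency axiom, and Fishburn and Brams \cite{FB83} discuss its failure under IRV. Courtin et al.\ \cite{CMMS10} and Plassmann and Tideman \cite{PT14} estimate how often merging two random elections produces the paradox, and Brandt et al.\ \cite{BMS22} find minimal examples. More recently, McCune and Voli\'c \cite{MV26} use integer programming to look for geographic instances in Alaska's 2026 elections. The second line describes by inequalities the three-candidate profiles at which IRV exhibits a given paradox. See \cite{LCB96,Mi17} for monotonicity paradoxes and \cite{GS24} for no-show paradoxes.

The only earlier proof of the characterization that we know of is the partial one in \cite{MW25}. It treats complete ballots in the case where the runner-up has a majority in one sub-election. It proceeds by Fourier--Motzkin elimination, removing four unknowns in turn by comparing their lower and upper bounds. The other cases are omitted there and described as considerably longer. We keep two ideas from that paper: different candidates must be eliminated in the two sub-elections, and the first unknown to remove is the division of the new winner's own ballots. Our contribution is a symmetric choice of the other unknowns, after which a greedy choice replaces all further elimination. The majority case then follows by changing some second choices. No result of \cite{MW25} is assumed.

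Section \ref{prelims} fixes the definitions. Section \ref{conditions} states and proves the conditions. Section \ref{discussion} compares them with those of \cite{MW25} and gives the counterexamples, and Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelims}

There are three candidates throughout. A ballot either ranks all of them or names only a first choice; a ballot of length two is identified with its completion. IRV eliminates the candidate with the fewest first-place votes, passes that candidate's ballots to their second choices where these exist, and elects the survivor with more votes.

We call a candidate \emph{last} in a set of ballots if nobody has fewer first-place votes. We say that $W$ \emph{beats} $Q$ if $W$ has strictly more votes than $Q$ once the third candidate is eliminated. Both relations are given by linear inequalities, so if one of them holds in two disjoint ballot sets then it holds in their union.

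Candidate $W$ \emph{wins} if $W$ is elected however ties are broken. That is, $W$ is not last, and whenever one rival is last, $W$ beats the other rival. A candidate with a majority of the first-place votes wins in this sense, so stopping the count at a majority changes nothing. A winner without such a majority wins \emph{in the second round}.

\begin{definition}[\cite{MW25}]
An election with ballot set $\mathcal B$ demonstrates a \textbf{reinforcement paradox} if some losing candidate $W$ wins both sub-elections of a partition $\mathcal B=\mathcal B_1\cup\mathcal B_2$. It is a \textbf{plurality loser paradox} if $W$ is last in $\mathcal B$, and a \textbf{runner-up paradox} otherwise.
\end{definition}

\begin{example}
Take four ballots $A\succ B\succ C$, six ballots $B\succ A\succ C$, and three ballots $C\succ A\succ B$. Candidate $C$ is eliminated and $A$ wins $7$ to $6$. Let $\mathcal B_1$ contain two, three, and three ballots of these types. There $A$ is eliminated and $B$ wins $5$ to $3$. Since $B$ also holds three of the five remaining ballots, this is a runner-up paradox.
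\end{example}

\section{Necessary and Sufficient Conditions}\label{conditions}

We label the ballot counts as in Table \ref{profile}, and write $X=X_1+X_2+X_3$, $Y=Y_1+Y_2+Y_3$, and $Z=Z_1+Z_2+Z_3$. (For partial ballots, these totals carry primes in \cite{MW25}.) As in that paper, $A$ is the winner, $B$ the runner-up, and $C$ the plurality loser, and we assume throughout that
\begin{equation}\label{standing}
Z<X,\qquad Z<Y,\qquad Y+Z_2<X+Z_1.
\end{equation}

\begin{table}[tbh]
\centering
\begin{tabular}{l|ccccccccc}
Ballots & $X_1$ & $X_2$ & $X_3$ & $Y_1$ & $Y_2$ & $Y_3$ & $Z_1$ & $Z_2$ & $Z_3$\\
\hline
1st choice & $A$ & $A$ & $A$ & $B$ & $B$ & $B$ & $C$ & $C$ & $C$\\
2nd choice & $B$ & $C$ & & $A$ & $C$ & & $A$ & $B$ & \\
\end{tabular}
\caption{The nine ballot types.}
\label{profile}
\end{table}

We begin with a version of \cite[Observation 2]{MW25} which also covers majorities and ties.

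\begin{observation}\label{different}
If a losing candidate $W$ wins both sub-elections of a partition, then one rival of $W$ is the only last candidate in one of them, and the other rival is the only last candidate in the other.
\end{observation}

\begin{proof}
Each sub-election has a last candidate and $W$ is last in neither, so it suffices to show that no rival is last in both. Such a rival would be last overall, and hence would be $C$. Then $W=B$ would beat $A$ in both sub-elections and therefore overall, contrary to (\ref{standing}).
\end{proof}

In particular, the results below are the same whether or not we allow sub-elections with a tie for last place.

\begin{proposition}\label{complete}
(Complete Ballots). Assume (\ref{standing}) and $X_3=Y_3=Z_3=0$.
\begin{enumerate}[(a)]
\item A runner-up paradox occurs if and only if
\begin{equation}\label{RU}
Y>X-Z_2+1\quad\text{and}\quad Y>-X_1+X_2+Z_1-Z_2+1.
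\end{equation}
\item Some partition gives $B$ a majority in one sub-election and a second-round win in the other if and only if
\begin{equation}\label{MAJ}
Y>X+1\quad\text{and}\quad Y>-X_1+X_2+Z+1.
\end{equation}
\item A plurality loser paradox occurs if and only if
\begin{equation}\label{PL}
\begin{aligned}
Z&>Y-X_2+1, & Z&>X-Y_2+1,\\
Z&>X_1-X_2+Y_1-Y_2+1,\quad & Z&\ge\tfrac13(X+Y)+2.
\end{aligned}
\end{equation}
Whenever $C$ wins both sub-elections, both wins come in the second round.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{partial}
(Partial Ballots). Assume (\ref{standing}). Statements (a)--(c) hold for arbitrary $X_3,Y_3,Z_3$, except that when $X_1=0$ we must add to (\ref{RU}) the conditions
\begin{equation}\label{extra}
Y\ge Z+2\quad\text{and}\quad Y\ge X-Z_2+3,
\end{equation}
and add to (\ref{MAJ}) the condition $Y\ge X+3$.
\end{proposition}

Both propositions come from a criterion which treats the two losing candidates alike. Let $W$ be a losing candidate with rivals $P$ and $Q$, and let $w,p,q$ be their first-place totals. A \emph{$P$-ballot} is a ballot with $P$ first, and similarly for the other candidates. Call a $P$- or $Q$-ballot \emph{friendly} if its second choice is $W$, \emph{neutral} if it has no second choice, and \emph{hostile} otherwise. Let $f_P$ and $f_Q$ count the friendly $P$- and $Q$-ballots, let $n$ count the neutral ballots, and put
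\[
f=f_P+f_Q,\qquad d=p+q-w+2,\qquad m=\min\{w-2,\ p-1,\ q-1\}.
\]

\begin{proposition}\label{criterion}
Assume (\ref{standing}). The losing candidate $W$ wins both sub-elections of some partition if and only if
\begin{equation}\label{main}
d\le\min\{\,p+f_P,\ \ q+f_Q,\ \ 2f+n,\ \ 2m,\ \ m+f\,\}.
\end{equation}
\end{proposition}

The idea is to describe a partition by the ballots whose first choice is eliminated. There is room for at most $m$ of these, and $W$ does best by using friendly ones first and neutral ones next.

\begin{proof}[Proof of Proposition \ref{criterion}]
Step 1: \emph{Dividing the $W$-ballots.} By Observation \ref{different}, we may require that $P$ alone is last in $\mathcal B_1$ and $Q$ alone is last in $\mathcal B_2$. A partition is specified by the set $S$ of $P$-ballots in $\mathcal B_1$, the set $T$ of $Q$-ballots in $\mathcal B_2$, and the number $u$ of $W$-ballots in $\mathcal B_1$. With $s=|S|$ and $t=|T|$, the first-place totals are
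\[
\begin{array}{c|ccc}
 & W & P & Q\\ \hline
\mathcal B_1 & u & s & q-t\\
\mathcal B_2 & w-u & p-s & t
\end{array}
\]
Let $v(S)$ be the number of friendly ballots in $S$ minus the number of hostile ones, and define $v(T)$ likewise. Then $W$ beats $Q$ in $\mathcal B_1$ when $u+v(S)>q-t$, and beats $P$ in $\mathcal B_2$ when $w-u+v(T)>p-s$. So the partition is as required exactly when $s+t<\min\{p,q\}$ and
\begin{equation}\label{interval}
\max\{s,\ q-t-v(S)\}<u<\min\{w-t,\ w-p+s+v(T)\}.
\end{equation}
Any such $u$ lies between $0$ and $w$. An integer $u$ exists if and only if each upper bound exceeds each lower bound by at least $2$. Hence a suitable partition exists if and only if we can choose $S$ and $T$ with
\begin{equation}\label{sets}
s+t\le m,\quad v(S)\ge d-p,\quad v(T)\ge d-q,\quad s+t+v(S)+v(T)\ge d.
\end{equation}
The last sum counts $2$ for each friendly ballot of $S\cup T$, $1$ for each neutral ballot, and $0$ for each hostile ballot. We call it the \emph{weight} of $S\cup T$.

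Step 2: \emph{Necessity.} We have $v(S)\le f_P$ and $v(T)\le f_Q$, and a set of at most $m$ ballots has weight at most $\min\{2f+n,\,2m,\,m+f\}$. Thus (\ref{sets}) implies (\ref{main}).

Step 3: \emph{Sufficiency.} Assume (\ref{main}). Put $\max\{0,d-p\}$ friendly $P$-ballots in $S$ and $\max\{0,d-q\}$ friendly $Q$-ballots in $T$; the first two bounds in (\ref{main}) say that there are enough. The number of ballots used is one of
\[
0,\qquad d-p,\qquad d-q,\qquad 2d-p-q=d-(w-2).
\]
The last three are at most $m$, because $d\le 2m$ and each of $p,q,w-2$ is at least $m$. Also $m\ge d/2>0$, because the losing candidate $W$ has no majority. So the first three inequalities of (\ref{sets}) hold.

Now add the remaining friendly ballots one at a time, and then the neutral ones, placing $P$-ballots in $S$ and $Q$-ballots in $T$. Stop when $s+t=m$ or when these ballots run out. Neither $v(S)$ nor $v(T)$ decreases. The final weight is $2m$ if $m\le f$, is $m+f$ if $f<m\le f+n$, and is $2f+n$ otherwise. In each case it is at least $d$, which gives (\ref{sets}).
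\end{proof}

\begin{proof}[Proof of Propositions \ref{complete} and \ref{partial}]
By (\ref{standing}), the parameters for the two losing candidates are
\begin{align*}
(W,P,Q)=(B,A,C):&\quad m=Z-1,\ \ f_P=X_1,\ \ f_Q=Z_2,\ \ n=X_3+Z_3;\\
(W,P,Q)=(C,A,B):&\quad m=Z-2,\ \ f_P=X_2,\ \ f_Q=Y_2,\ \ n=X_3+Y_3.
\end{align*}
Substituting these in (\ref{main}) gives Table \ref{rows}.

\begin{table}[tbh]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cl|l|l}
 & Bound & $W=B$ & $W=C$\\
\hline
1 & $p+f_P$ & $Y\ge Z-X_1+2$ & $Z\ge Y-X_2+2$\\
2 & $q+f_Q$ & $Y\ge X-Z_2+2$ & $Z\ge X-Y_2+2$\\
3 & $2f+n$ & $Y\ge -X_1+X_2+Z_1-Z_2+2$ & $Z\ge X_1-X_2+Y_1-Y_2+2$\\
4 & $2m$ & $Y\ge X-Z+4$ & $3Z\ge X+Y+6$\\
5 & $m+f$ & $Y\ge X-X_1-Z_2+3$ & $2Z\ge X+Y-X_2-Y_2+4$\\
\end{tabular}
\caption{The five inequalities of (\ref{main}) for each losing candidate.}
\label{rows}
\end{table}

(a) For $W=B$, rows 2 and 3 are (\ref{RU}). Row 2 and (\ref{standing}) give $X+2\le Y+Z_2<X+Z_1$. Hence $Z_1\ge3$ and $Y+Z\ge X+5$, so row 4 is redundant. If $X_1\ge1$, then row 1 follows from $Y>Z$ and row 5 follows from row 2. If $X_1=0$, then rows 1 and 5 are (\ref{extra}).

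(b) Change every $C$-ballot to $C\succ A\succ B$. This preserves (\ref{standing}). It has no effect on a majority, nor on the outcome of a sub-election in which $A$ alone is last. We claim that a partition is of the kind described in (b) exactly when $B$ wins both sub-elections after the change.

Suppose it is of that kind. Since $A$ beats $B$ overall, $A$ beats $B$ in the sub-election where $B$ has no majority. As $B$ wins there, $A$ alone is last there, and so both wins survive the change. Conversely, suppose $B$ wins both sub-elections after the change. By Observation \ref{different}, $A$ alone is last in one and $C$ alone is last in the other. In the latter, $B$ beats $A$ although $A$ receives every $C$-ballot, so $B$ has a majority. Thus $B$ also wins both before the change. Only one win is by a majority, since $B$ has no majority overall. This proves the claim.

Now apply (a) with $Z_1=Z$ and $Z_2=0$. Then (\ref{RU}) becomes (\ref{MAJ}), and since $X>Z$, (\ref{extra}) becomes $Y\ge X+3$.

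(c) For $W=C$, rows 1--4 are (\ref{PL}), and row 5 is the sum of rows 1 and 2. By Observation \ref{different}, $C$ has more first-place votes than $A$ in one sub-election and more than $B$ in the other. Since $C$ trails both overall, $C$ trails $B$ in the former and $A$ in the latter, and so has a majority in neither.

This proves Proposition \ref{partial}. If ballots are complete and $X_1=0$, then $X_2=X$, and the second inequalities of (\ref{RU}) and (\ref{MAJ}) each contradict (\ref{standing}). The added conditions therefore make no difference, and Proposition \ref{complete} follows.
\end{proof}

\subsection{Consequences of the Proof}\label{consequences}

The proof produces a partition whenever one exists.

\begin{example}
In the 2022 Alaska Senate District E election, with $A$, $B$, $C$ standing for Giessel, Holland, and Cacy, the counts reported in \cite{MW25} are, in the order of Table \ref{profile},
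\[
2211,\ 1439,\ 2003;\qquad 2605,\ 241,\ 2689;\qquad 2230,\ 418,\ 2873.
\]
For $W=B$ we have $m=5520$ and $f=2629$. Step 3 takes all the friendly ballots and $2891$ neutral ones, say $2003$ from $A$ and $888$ from $C$. Then $s=4214$ and $t=1306$, and (\ref{interval}) reads $4214<u<4229$. Take $u=4220$. In $\mathcal B_1$ the totals for $A,B,C$ are $4214$, $4220$, $4215$, and $B$ beats $C$ by $6431$ to $4215$. In $\mathcal B_2$ they are $1439$, $1315$, $1306$, and $B$ beats $A$ by $1733$ to $1439$.
\end{example}

The proof also gives the limiting form of the conditions used in \cite{MW25}, in which the counts are real proportions that can be divided freely. Integrality serves in Proposition \ref{criterion} only to give each strict inequality a margin of at least $1$, and for real quantities this margin can be obtained by rescaling the profile. So a partition exists exactly when some positive multiple of the profile satisfies (\ref{main}). Equivalently, the inequalities of Table \ref{rows} hold strictly once their constant terms are deleted. For $W=B$, rows 1, 4, and 5 then follow from $Y>Z$ and row 2, whatever the value of $X_1$. The arguments for (b) and (c) are unchanged. Thus the limiting conditions, for complete or partial ballots, are (\ref{RU}), (\ref{MAJ}), and (\ref{PL}) with strict inequalities and no constant terms.

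\section{Discussion}\label{discussion}

\subsection{Comparison to the Previously Stated Conditions}

Parts (a) and (b) of Proposition \ref{complete} have the same inequalities as \cite[Proposition 1]{MW25}. For partial ballots, \cite[Proposition 2]{MW25} lists (\ref{RU}) together with a third inequality,
\[
Y>\tfrac13(-X_1+2X_2+2X_3+Z_1-Z_2)+1.
\]
This one is redundant. Adding $Y\ge Z_1+Z_2+1$ to twice $Y\ge X-Z_2+2$ gives the stronger inequality $3Y\ge 2X+Z_1-Z_2+5$.

There are two real differences. The conditions for $X_1=0$ do not appear in \cite{MW25}, and the last inequality of (\ref{PL}) appears there as $Z>\frac13(X+Y)+1$. Hence the conditions of \cite{MW25} are always necessary. For a profile which satisfies them, the asserted partition fails to exist in exactly the following cases:
\begin{itemize}
\item for the runner-up paradox, when $X_1=0$ and either $Y=Z+1$ or $Y=X-Z_2+2$;
\item for the partition with a majority, when $X_1=0$ and $Y=X+2$;
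\item for the plurality loser paradox, when $3Z-X-Y$ equals $4$ or $5$.
\end{itemize}
The first two cases arise only with partial ballots. By Section \ref{consequences}, the correction has no effect on limiting probabilities calculated from the conditions. We have not recomputed the simulated or empirical frequencies in \cite{MW25}.

\subsection{The Exceptional Profiles}

All three cases occur, as can be checked without Proposition \ref{criterion}.

\begin{example}
Let $X_2=9$, $Y_2=8$, and $Z_1=7$, with all other counts zero. This complete-ballot profile satisfies (\ref{standing}), the first three inequalities of (\ref{PL}), and $Z>\frac13(X+Y)+1$. Suppose $C$ wins a sub-election with $c$ first-place votes. The eliminated rival has at most $c-1$ votes, so $C$ finishes with at most $2c-1$ and the other rival has at most $2c-2$. The rivals thus hold at most $3c-3$ first-place votes. Winning both sub-elections would require $17=X+Y\le 3Z-6=15$.
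\end{example}

\begin{example}
Let $X_3=5$, $Y_3=7$, and $Z_1=4$, with all other counts zero. This profile satisfies (\ref{standing}), (\ref{RU}), and (\ref{MAJ}), but $B$ never receives a transfer. In a sub-election won by $B$ in which $A$ alone is last, $B$ must lead $C$, and so leads $A$ by at least two votes. In the other sub-election $B$ must lead $A$ by at least one. Since $Y-X=2$, there is no runner-up paradox, with or without a majority.

The profile with $X_3=Y_3=8$, $Z_1=4$, $Z_2=3$, and no other ballots satisfies (\ref{standing}), (\ref{RU}), and the second inequality of (\ref{extra}). Here $B$ receives nothing from $A$, and so would have to lead $C$ in both sub-elections. This is impossible because $Y-Z=1$.
\end{example}

\section{Conclusion}\label{conclusion}

For a three-candidate election satisfying (\ref{standing}), a losing candidate can win both parts of a partition exactly when the single criterion (\ref{main}) holds, and a partition can then be found greedily. The argument depends on there being only two possible final rounds for that candidate. With four or more candidates there are many elimination orders to pair off, and it would be interesting to know whether a comparably short description exists.

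\end{document}
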